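# Linear Inverse Problems with Norm and Sparsity Constraints: A Proof by Tangent Planes

Claude

*Autonomous unpublished manuscript*

*We give a short proof of the approximation guarantee for the GAME algorithm, the main theorem of a chapter by Cevher, Jafarpour and Kyrillidis. The proof compares consecutive tangent planes of the Bregman function. It needs no minimax theorem, regret bound, three-point identity or convex conjugate. The additive error we obtain is $DG/\sqrt T$. The chapter states $DG/(2\sqrt T)$; we show that this is false and that our constant is the best possible. We also give a compact proof of the chapter's second guarantee, for the CLASH algorithm, with improved constants.*

## 1 Introduction

*Sparse approximation* asks for a vector with few nonzero entries that explains the observations

$$f=\Phi\alpha^*+n,$$

where $\Phi\in\mathbb R^{M\times N}$ is known and $n$ is noise. Cevher, Jafarpour and Kyrillidis [1] impose a norm constraint together with the sparsity constraint. With

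$$\Delta(\tau)=\{\alpha:\|\alpha\|_1\le\tau\},\qquad \Delta(k,\tau)=\{\alpha\in\Delta(\tau):\|\alpha\|_0\le k\},$$

their problem is to minimize $\|\Phi\alpha-f\|_q$ over $\Delta(k,\tau)$.

Their main theorem [1, Theorem 1.9] concerns the GAME algorithm (see also [2]). It asserts that, for every $\Phi$ and $f$, the output $\hat\alpha$ after $T$ rounds belongs to $\Delta(T,\tau)$ and satisfies

$$\|\Phi\hat\alpha-f\|_q\le\min_{\alpha\in\Delta(T,\tau)}\|\Phi\alpha-f\|_q+C\,\frac{DG}{\sqrt T}\tag{1}$$

with $C=1/2$. Here $D^2$ bounds the Bregman distance from the starting point, and $G$ bounds the residuals of the $1$-sparse vectors in $\Delta(\tau)$.

**The value $C=1/2$ is incorrect**, so the theorem cannot be proved exactly as printed. We prove (1) with $C=1$ for the same algorithm, step size and hypotheses, and we show that every $C<1$ fails.

The argument in [1] follows the repeated-game method of Freund and Schapire [3]. It combines the minimax theorem with a quoted regret bound for mirror descent. The shortest complete route known to us replaces the minimax theorem by a direct best-response estimate, as in Mirrokni, Paes Leme, Vladu and Wong [4, Theorem 3.2]. The regret bound must then be proved, and there are two standard ways to do so.

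- One splits each regret term at the next iterate, rewrites one part by the three-point identity [5], and absorbs the other part into the Bregman distance between consecutive iterates. See [6] and [7, Appendix B.2].
- The other proves that the conjugate of the Bregman function is smooth and uses it as a potential. This is done in [4] for a lazy version of the update.

Maurey's sampling argument [8] and Frank–Wolfe analyses [9, 10] also produce sparse approximations, but they do not analyze GAME for a general Bregman function.

Our proof uses neither of these two calculations. Each round defines a plane that lies below the Bregman function, and the next tangent plane lies above that plane. Adding these comparisons proves the theorem. The elementary ingredients are those of mirror descent: first-order optimality, Hölder's inequality and $2ab\le a^2+b^2$. The simplification is the removal of the machinery that usually connects them.

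**Contents of this paper:** The entire proof of the main theorem consists of Lemma 1 and the proof of Theorem 3. Section 4 is independent of it and proves the CLASH guarantee, which [1] quotes from [11]. Section 5 shows that $C=1$ is optimal.

## 2 Preliminaries

Let $1\le q\le\infty$ and $1/p+1/q=1$, and let $\Xi_p$ be the unit $\ell_p$-ball of $\mathbb R^M$. Thus $\|r\|_q=\max_{P\in\Xi_p}\langle P,r\rangle$. The main theorem uses only Section 2.1.

### 2.1 Bregman Distances and Tangent Planes

Let $\mathcal R$ be continuously differentiable and strictly convex on a closed convex set containing $\Xi_p$. Its tangent plane at $Q$ and its Bregman distance are

$$h_Q(P)=\mathcal R(Q)+\langle\nabla\mathcal R(Q),P-Q\rangle,\qquad \mathcal B(P,Q)=\mathcal R(P)-h_Q(P)\ge0 .$$

We use the first-order optimality condition in the following form.

**Lemma 1.** *Let $\ell$ be affine with $\ell\le\mathcal R$ on $\Xi_p$. If $Q$ minimizes $\mathcal R-\ell$ over $\Xi_p$, then $\ell\le h_Q$ on $\Xi_p$.*

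*Proof.* Put $g=\mathcal R-\ell$. For $P\in\Xi_p$ we have $h_Q(P)-\ell(P)=g(Q)+\langle\nabla g(Q),P-Q\rangle$. The first term is nonnegative by assumption. The second is nonnegative because $Q$ minimizes $g$ on the segment from $Q$ to $P$. ∎

### 2.2 Hard Thresholding

We write $z_S$ for the vector equal to $z$ on $S$ and zero elsewhere. The operator $H_k$ keeps $k$ entries of largest magnitude and sets the others to zero. A norm without a subscript is Euclidean. The following exchange inequality is standard; compare [12], [13] and [14, Lemma 2.1].

**Lemma 2.** *If $y$ is supported in $X$ and $\|z_X\|\le\|z_S\|$, then*

$$\|y_{S^c}\|\le\|(z-y)_{X\setminus S}\|+\|(z-y)_{S\setminus X}\|\le\sqrt2\,\|(z-y)_{X\cup S}\|.$$

*Proof.* Cancelling the common coordinates gives $\|z_{X\setminus S}\|\le\|z_{S\setminus X}\|=\|(z-y)_{S\setminus X}\|$. Now apply the triangle inequality to $y_{S^c}=(y-z)_{X\setminus S}+z_{X\setminus S}$. The second inequality is Cauchy–Schwarz. ∎

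### 2.3 Restricted Isometry Property

The matrix $\Phi$ has the $(s,\epsilon)$ RIP-$q$ if $(1-\epsilon)\|u\|_q\le\|\Phi u\|_q\le(1+\epsilon)\|u\|_q$ for all $s$-sparse $u$.

For CLASH we use the usual Euclidean constants. Put $E=I-\Phi^\top\Phi$, and let $\delta_s$ be the largest operator norm of a principal submatrix of $E$ of order at most $s$. Directly from this definition,

$$\|(Eu)_J\|\le\delta_s\|u\|\ \text{ if }|J\cup\operatorname{supp}u|\le s,\qquad \|(\Phi^\top n)_J\|\le\sqrt{1+\delta_s}\,\|n\|\ \text{ if }|J|\le s.\tag{2}$$

## 3 The GAME Algorithm

### 3.1 Algorithm Description

Put $\mathcal L(P,\alpha)=\langle P,\Phi\alpha-f\rangle$.

**Algorithm 1 (GAME).** Start from $P^1\in\Xi_p$. For $t=1,\dots,T$:

1. Let $r=\Phi^\top P^t$, choose $i$ with $|r_i|$ largest, and set $\alpha^t=-\tau\operatorname{sign}(r_i)\,e_i$.
2. Let $P^{t+1}$ minimize $\mathcal B(P,P^t)-\eta\,\mathcal L(P,\alpha^t)$ over $P\in\Xi_p$.

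Return $\hat\alpha=\frac1T\sum_{t=1}^T\alpha^t$.

Ties may be broken arbitrarily, and $\operatorname{sign}(0)$ may be any of $-1,0,1$. Step 1 is a *best response*: it minimizes $\mathcal L(P^t,\cdot)$ over $\Delta(\tau)$, because $\langle r,\alpha\rangle\ge-\tau\|r\|_\infty=\langle r,\alpha^t\rangle$ on that set.

Step 2 is [1, (1.26)]. In [1] it is carried out by solving $\nabla\mathcal R(Q)=\nabla\mathcal R(P^t)+\eta(\Phi\alpha^t-f)$ and then minimizing $\mathcal B(\cdot,Q)$ over $\Xi_p$. (One display there misprints $P^t$ as $P^{t-1}$.) The two objectives differ by a constant, so they give the same point.

### 3.2 The GAME Guarantees

**Theorem 3.** *Suppose that $\mathcal B(P,Q)\ge\|P-Q\|_p^2$ and $\mathcal B(P,P^1)\le D^2$ for all $P,Q\in\Xi_p$. Let*

$$G=\max_{\alpha\in\Delta(1,\tau)}\|\Phi\alpha-f\|_q>0,\qquad \eta=\frac{2D}{G\sqrt T},\qquad \mu=\min_{\alpha\in\Delta(\tau)}\|\Phi\alpha-f\|_q .$$

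*Then $\hat\alpha\in\Delta(T,\tau)$ and*

$$\|\Phi\hat\alpha-f\|_q\le\mu+\frac{DG}{\sqrt T}.$$

*In particular, (1) holds with $C=1$.*

*Proof.* An average of $T$ points of $\Delta(1,\tau)$ lies in $\Delta(T,\tau)$. Write $h_t=h_{P^t}$ and consider the affine function

$$\ell_t(P)=h_t(P)+\eta\big(\mathcal L(P,\alpha^t)-\mu\big)-\frac{D^2}{T}.$$

Since $\alpha^t$ is a best response and $\|P^t\|_p\le1$, we have $\mathcal L(P^t,\alpha^t)\le\mu$. Hence, for $P\in\Xi_p$,

$$\eta\big(\mathcal L(P,\alpha^t)-\mu\big)\le\eta\langle P-P^t,\Phi\alpha^t-f\rangle\le\frac{2D}{\sqrt T}\|P-P^t\|_p\le\|P-P^t\|_p^2+\frac{D^2}{T}.$$

As $\|P-P^t\|_p^2\le\mathcal R(P)-h_t(P)$, this shows that $\ell_t\le\mathcal R$ on $\Xi_p$. Step 2 minimizes $\mathcal R-\ell_t$, so Lemma 1 gives $\ell_t\le h_{t+1}$. Summing over $t$,

$$\eta T\big(\mathcal L(P,\hat\alpha)-\mu\big)-D^2\le h_{T+1}(P)-h_1(P)\le\mathcal R(P)-h_1(P)\le D^2 .$$

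Maximizing over $P\in\Xi_p$ gives $\|\Phi\hat\alpha-f\|_q-\mu\le 2D^2/(\eta T)=DG/\sqrt T$. ∎

**Remark 4.** Written in terms of Bregman distances, $\ell_t\le h_{t+1}$ is the classical one-step inequality of mirror descent [5, 6] with the best-response bound inserted. The gain lies in its derivation. The only estimate, $\ell_t\le\mathcal R$, does not involve $P^{t+1}$, so no term has to be split and no distance between iterates has to be introduced and cancelled. Carrying an inequality between functions through the iterations is familiar from Nesterov's work [15]. The variational condition behind Lemma 1 is also the starting point of [16], where it is followed by the three-point calculation.

The recovery bound [1, Theorem 1.11] follows as it does there, with the corrected constant.

**Corollary 5.** *Under the hypotheses of Theorem 3, let $f=\Phi\alpha^*+n$ with $\alpha^*\in\Delta(k,\tau)$, and let $\Phi$ have the $(k+T,\epsilon)$ RIP-$q$ with $\epsilon<1$. Then*

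$$\|\hat\alpha-\alpha^*\|_q\le\frac{2\|n\|_q+DG/\sqrt T}{1-\epsilon}.$$

*Proof.* We have $(1-\epsilon)\|\hat\alpha-\alpha^*\|_q\le\|\Phi\hat\alpha-f\|_q+\|n\|_q$ and $\mu\le\|n\|_q$. Apply Theorem 3. ∎

## 4 The CLASH Algorithm

### 4.1 Algorithm Description

For an index set $S$, let $\operatorname{Fit}(S)$ minimize $\|f-\Phi v\|$ over the vectors $v\in\Delta(\tau)$ supported in $S$. We follow [11, Algorithm 1], with ordinary sparsity as in [1].

**Algorithm 2 (one CLASH iteration).** Given a $k$-sparse vector $\alpha_i$ with support $A$:

1. Set $S=A\cup\operatorname{supp}H_k\big((\Phi^\top(f-\Phi\alpha_i))_{A^c}\big)$.
2. Set $v=\operatorname{Fit}(S)$.
3. Set $\Gamma=\operatorname{supp}H_k(v)$.
4. Set $\alpha_{i+1}=\operatorname{Fit}(\Gamma)$.

### 4.2 The CLASH Guarantees

Assume that $f=\Phi\alpha^*+n$ with $\alpha^*\in\Delta(k,\tau)$, and put $X=\operatorname{supp}\alpha^*$. Lemma 2 handles both selection steps, and the next lemma handles both fitting steps. The argument condenses those of Foucart [12] and Kyrillidis and Cevher [11]. The sharper treatment of Step 3, and the resulting threshold, are due to Song, Xia and Liu [13] for Subspace Pursuit, which has no norm constraint.

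**Lemma 6.** *Let $|S|\le s$, $\delta=\delta_{s+k}<1$ and $v=\operatorname{Fit}(S)$. Put $a=\|\alpha^*_{S^c}\|$, $b=\|v-\alpha^*_S\|$ and $\sigma=\sqrt{1+\delta_s}\,\|n\|/(1-\delta)$. Then*

$$\|v-\alpha^*\|\le\frac{a}{\sqrt{1-\delta^2}}+\sigma,\qquad b\le\frac{\delta a}{\sqrt{1-\delta^2}}+\sigma .$$

*Proof.* Let $d=v-\alpha^*_S$. Since $\alpha^*_S$ is feasible for the fit, optimality gives $\langle\Phi^\top(f-\Phi v),d\rangle\ge0$. Adding this to $b^2=\langle v-\alpha^*,d\rangle$ and using (2),

$$b^2\le\langle E(v-\alpha^*)+\Phi^\top n,\,d\rangle\le\big(\delta\|v-\alpha^*\|+(1-\delta)\sigma\big)\,b .$$

With $u=\max\{\|v-\alpha^*\|-\sigma,0\}$, this gives $b\le\delta u+\sigma$. The triangle inequality in $\mathbb R^2$ then yields

$$\|v-\alpha^*\|=\sqrt{a^2+b^2}\le\sqrt{a^2+\delta^2u^2}+\sigma .$$

Thus $u^2\le a^2+\delta^2u^2$, that is, $u\le a/\sqrt{1-\delta^2}$. Both claims follow. ∎

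**Theorem 7 (Iteration invariant).** *Let $\delta_{3k}<1$, and put*

$$\kappa=\min\{\delta_{2k}+\delta_{3k},\ \sqrt2\,\delta_{3k}\},\qquad\lambda=\sqrt{\frac{1+\delta_{3k}^2}{1-\delta_{3k}^2}} .$$

*Then $\|\alpha_{i+1}-\alpha^*\|\le\rho\|\alpha_i-\alpha^*\|+c\|n\|$, where*

$$\rho=\frac{\kappa\lambda}{\sqrt{1-\delta_{2k}^2}},\qquad c=\frac1{\sqrt{1-\delta_{2k}^2}}\left(\lambda\sqrt{2(1+\delta_{3k})}+\frac{\sqrt{2(1+\delta_{2k})}}{1-\delta_{3k}}\right)+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}} .$$

*Moreover, $\rho<1$ whenever $\delta_{3k}<\sqrt{\sqrt5-2}\approx0.4859$.*

*Proof.* Let $z=\alpha_i+\Phi^\top(f-\Phi\alpha_i)$. Step 1 adds to $A$ the $k$ largest entries of $z$ outside $A$, so $\|z_X\|\le\|z_{A\cup X}\|\le\|z_S\|$. Apply Lemma 2 with $y=\alpha^*$, and bound the two summands of $z-\alpha^*=E(\alpha_i-\alpha^*)+\Phi^\top n$ separately by (2). Since $|A\cup X|\le2k$ and $|S\cup X|\le3k$, we get

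$$a:=\|\alpha^*_{S^c}\|\le\kappa\|\alpha_i-\alpha^*\|+\sqrt{2(1+\delta_{3k})}\,\|n\| .$$

Step 3 ensures that $\Gamma\subseteq S$ and $\|v_X\|\le\|v_\Gamma\|$. Lemma 2, applied to $\alpha^*_S$, $v$ and $\Gamma$, gives $\|\alpha^*_{S\setminus\Gamma}\|\le\sqrt2\,b$, where $b=\|v-\alpha^*_S\|$. By Lemma 6 with $s=2k$ and the triangle inequality in $\mathbb R^2$,

$$\|\alpha^*_{\Gamma^c}\|\le\sqrt{a^2+2b^2}\le\lambda a+\frac{\sqrt{2(1+\delta_{2k})}}{1-\delta_{3k}}\|n\| .$$

Lemma 6, applied to $\Gamma$ with $s=k$, now gives the recursion. Finally, with $\delta=\delta_{3k}$ we have $\rho^2\le2\delta^2(1+\delta^2)/(1-\delta^2)^2$, which is less than $1$ when $\delta^4+4\delta^2<1$. ∎

Theorem 7 implies [1, Theorem 1.13], whose threshold is $0.3658$. The constants there are obtained from ours by three replacements:

- $\kappa$ becomes $\delta_{2k}+\delta_{3k}$;
- $1+\delta_{3k}^2$ becomes $1+3\delta_{3k}^2$ in $\lambda$;
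- the factor $\sqrt2$ in $\sqrt{2(1+\delta_{2k})}$ becomes $\sqrt{1+3\delta_{3k}^2}+\sqrt3\,(1-\delta_{3k})$, which is at least $\sqrt3$.

None of these decreases $\rho$ or $c$.

## 5 Worst-Case Performance of the GAME Algorithm

We now show that the constant in Theorem 3 cannot be lowered. In the instance below, a single column fits $f$ almost exactly, but GAME spends nearly all its rounds on other columns.

**Theorem 8.** *Let $m\ge1$ and $T\ge2m+2$ be integers. There is an instance of Theorem 3 with $M<N$, $q=2$, $\tau=1$, $\mathcal R(P)=\|P\|^2$, $P^1=0$, $D=1$ and $G=\sqrt{1+1/m}$ on which, however ties are broken,*

$$\|\Phi\hat\alpha-f\|-\min_{\alpha\in\Delta(T,1)}\|\Phi\alpha-f\|\ \ge\ \frac{\sqrt{T-2m-2}}{T}-\frac1{2T^2}.\tag{3}$$

*Proof.* Let $e_0,\dots,e_T$ be the standard basis of $\mathbb R^{T+1}$. Put $f=e_0/(2\sqrt m)$ and $\theta=1-T^{-2}$. The $T+2$ columns of $\Phi$ are

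$$\phi_j=f+e_j\quad(1\le j\le T),\qquad \theta f,\qquad 0 .$$

Here $\mathcal B(P,Q)=\|P-Q\|^2$, so $D=1$ is admissible, and $G=\|-\phi_j-f\|=\sqrt{1+1/m}$. The column $\theta f$ shows that the minimum in (3) is at most $1/(2T^2)$. Put $s_t=\sum_{u\le t}(\Phi\alpha^u-f)$. Since $\Phi\hat\alpha-f=s_T/T$, it suffices to prove that $\|s_T\|^2\ge T-2m-2$.

*The update is never projected.* Step 2 projects $P^t+(\Phi\alpha^t-f)/(G\sqrt T)$ onto the unit ball. We show by induction that $\|s_t\|^2\le tG^2$ and $P^{t+1}=s_t/(G\sqrt T)$ for $0\le t\le T$. Before round $t$, some $\phi_j$ is still unused, so $\langle s_{t-1},\phi_j-f\rangle=0$. The best response therefore satisfies $\langle s_{t-1},\Phi\alpha^t-f\rangle\le0$. Hence $\|s_t\|^2\le\|s_{t-1}\|^2+G^2\le tG^2$, and $s_t/(G\sqrt T)$ already lies in the ball.

Each round thus chooses a signed column $w$ of least *score* $\langle s,w\rangle$ and replaces the current sum $s$ by $s+w-f$.

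*The opening.* If the first choice is $0$ or $\pm\theta f$, then $s_1$ is a negative multiple of $f$. If it is $\pm\phi_j$, then $s_1$ is $e_j$ or $-2f-e_j$, respectively. The unique best second choice is then $\mp\phi_j$, and $s_2=-2f$. So after at most two rounds the sum has the form

$$s=-\beta f+\sum_{j\in J}e_j,\qquad\beta>0,\tag{4}$$

with $J$ empty.

*The remaining rounds.* In state (4), put $\gamma=\beta/(4m)$. The scores are:

| Signed column | $\pm\phi_j,\ j\notin J$ | $\pm\phi_j,\ j\in J$ | $\pm\theta f$ | $0$ |
|---|---|---|---|---|
| Score | $\mp\gamma$ | $\pm(1-\gamma)$ | $\mp\theta\gamma$ | $0$ |

Before each round $|J|<T$, so the score $-\gamma$ is available. Only two kinds of move can therefore occur, and both preserve the form (4).

- Choosing $\phi_j$ with $j\notin J$ adds $j$ to $J$ and leaves $\beta$ unchanged.
- Choosing $-\phi_j$ with $j\in J$ removes $j$ and increases $\beta$ by $2$. This requires $\gamma-1\le-\gamma$, that is, $\beta\le2m$.

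Since $\beta$ starts positive, there are at most $m$ removals. At least $T-2$ rounds follow the opening, so at the end $\|s_T\|^2\ge|J|\ge T-2-2m$. ∎

**Corollary 9.** *The least $C$ for which (1) always holds under the hypotheses of Theorem 3 is $C=1$. The value $C=1/2$ fails for every $T\ge9$.*

*Proof.* Take $m=\lfloor\sqrt T\rfloor$ and let $T\to\infty$. The right side of (3), divided by $DG/\sqrt T$, tends to $1$. With Theorem 3, this proves the first claim. For $m=1$ and $T\ge9$, the right side of (3) multiplied by $\sqrt T$ is at least

$$\frac{\sqrt5}{3}-\frac1{54}>0.72>\frac{\sqrt2}{2}=\frac{DG}{2}.\qquad∎$$

The extra factor $1/2$ enters [1] through the regret bound stated there as Theorem 1.8. That bound implies (1) with $C=1/2$, so it needs the same correction.

## 6 Conclusions

The GAME guarantee follows from one chain of inequalities per round, $\ell_t\le h_{t+1}\le\mathcal R$. The resulting error $DG/\sqrt T$ holds for every matrix, every $1\le q\le\infty$ and every admissible Bregman function, and its constant is optimal already in the Euclidean case. The CLASH guarantee follows from one selection inequality and one fitting inequality, each used twice.
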